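# Calibration Is Complete for Borel Tests That Forgive Vanishing Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

In every period a forecaster assigns probabilities to finitely many outcomes, and one of them occurs. A test reads the infinite record of forecasts and outcomes and passes or rejects it. We consider all Borel tests and, more generally, all tests whose rejection set is analytic.

Calibration tests forgive vanishing errors: they pass any forecaster whose forecasts approach the true conditional probabilities. We prove a converse. A test forgives vanishing errors if and only if there is a countable collection of weighted checking rules such that every record calibrated on these rules passes. The rules depend on the test and may use past forecasts. The weights can be replaced by random selection of periods, but not by deterministic selection.

For a test that is only known to pass the truth, we construct an online random correction of the forecasts. On every fixed record, the corrected forecasts pass with nearly the probability guaranteed to the truth. On every record calibrated on a certain countable collection of weighted rules, the corrections tend to zero.

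> "It is the mark of an educated man to look for precision in each class of things just so far as the nature of the subject admits." Aristotle, *Nicomachean Ethics*, Book I.

## 1 Introduction

When do the data contradict a sequence of probability forecasts? Sandroni, Smorodinsky and Vohra (2003) propose calibration as the answer. One fixes countably many checking rules, each of which selects some of the periods, and compares average forecasts with empirical frequencies on each selection. They show that a forecaster can survive all of these comparisons whatever the data. This leaves open whether the answer is complete. Could a test of an entirely different kind find an error that checking rules cannot?

Suppose there are two outcomes, $a$ and $b$, and the forecast for $a$ is always $0.5$. The table lists three grounds for rejection.

| Reject if | Passes an exactly correct forecaster | Passes every forecaster who is correct in the limit |
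|---|---|---|
| the frequency of $a$ in even periods does not tend to $0.5$ | yes | yes |
| the law of the iterated logarithm fails | yes | no |
| for infinitely many $t$, the last $(\log t)^2$ outcomes up to $t$ are all $a$ | yes | yes |

The first is a calibration test. The second is not implied by any countable collection of checking rules, as has been known since Ville (1939). But it punishes errors that disappear. If the true probability of $a$ in period $t$ is $0.5+1/\log t$ for large $t$, the forecaster is correct in the limit and is rejected all the same. Somebody who must learn the probabilities from the data can hardly expect to be more than correct in the limit.

The third test forgives such errors, and it makes no mention of frequencies. There is an enormous variety of tests with this property, and no apparent reason why they should share a common form.

Our main result shows that they do. Allow a checking rule to look at past forecasts and to give each period a weight between zero and one. Then every Borel test of the record of forecasts and outcomes falls into exactly one of two classes:

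- It rejects, with probability one, some forecaster who is correct in the limit.
- There is a countable collection of checking rules such that every record it rejects is miscalibrated on one of them.

Calibration tests are thus a complete class among the Borel tests that are compatible with learning. Nothing about frequencies, subsequences or countability is assumed in order to reach this conclusion.

A weight can be read as the probability with which the tester selects the period. This randomness is indispensable: we show that the third test in the table is not implied by any countable collection of deterministic selections.

We then turn to Borel tests which, like the second in the table, pass the truth but may punish vanishing errors. We show that this is all they add to calibration. For each such test there is a countable collection of checking rules such that forecasts calibrated on them can be made to pass by corrections that tend to zero. The corrections are random, are made online, and use no knowledge of the process.

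### 1.1 Related Literature

Dawid (1982) showed that correct forecasts are calibrated. Kalai, Lehrer and Smorodinsky (1999) showed that forecasts merge with the truth if and only if each checking rule is calibrated almost surely. Their theorem identifies the forecasters who pass all calibration tests. Proposition 1 answers the dual question by identifying the tests that pass all such forecasters.

Foster and Vohra (1998), Lehrer (2001) and Sandroni, Smorodinsky and Vohra (2003) showed that calibration can be achieved in ignorance of the process. Sandroni (2003), Vovk and Shafer (2005) and Olszewski and Sandroni (2008) extended this to general classes of tests. Shmaya (2008) covered all Borel tests of the record that pass the truth. These results produce some forecasting scheme that passes. Proposition 3 recovers Shmaya's theorem and shows that a passing scheme lies asymptotically next to *every* suitably calibrated sequence of forecasts.

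A precursor of Proposition 3 is Dawid's (1985) theorem that two computably calibrated computable forecast sequences agree in the limit. Recent work on recalibration, such as Foster and Hart (2023) and Hu, Tian and Yang (2026), also modifies forecasts online. Its aim is to obtain calibration while protecting a score, whereas we start from calibration and obtain any given test. Greenberg, Miller, Shen and Westrick (2018) prove an analogous result in which the data are modified: a sequence of effective dimension one differs from a random sequence on a set of density zero.

Ville (1939) showed that gambling strategies, unlike selection rules, capture all null sets of a given measure. Vovk and Shen (2010) and Shafer and Vovk (2019, chapter 9) extend this to analytic sets of records. See Ruf, Larsson, Koolen and Ramdas (2023) and Frongillo (2025) for further developments. These are the results closest to ours in method. Our additional difficulty is that merging places no restriction on any given period and comes with no rate.

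Gambling against interval forecasts is studied by de Cooman and De Bock (2022), and is compared with selection rules by Persiau, De Bock and de Cooman (2021). Derr and Williamson (2024) characterize the fair gambles of a single period by calibration gambles, and our Lemma A1 is an elementary duality of that kind. The use of vanishing biases to generate calibrated but nonrandom sequences is due to van Lambalgen (1987). Example 1 is related to Merkle's (2008) stochastic sequences of very low complexity. The transfinite iteration in Lemma A2 follows a method of gambling theory; see Maitra and Sudderth (1996).

## 2 Definitions and Results

Let $S=\{1,\dots,n\}$ be the set of outcomes and $\Delta$ the set of probability distributions on $S$. We write $\|\cdot\|$ for the maximum norm on $\mathbb R^n$, $\|\cdot\|_1$ for the sum norm, and $I(i)$ for the $i$-th unit vector. Logarithms are natural.

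In period $t=1,2,\dots$ a forecast $f_t\in\Delta$ is announced and then an outcome $s_t\in S$ is observed. Put $x_t=I(s_t)-f_t$. A *path* is an infinite sequence of outcomes. A *history* is a sequence $\omega=(f_1,s_1,f_2,s_2,\dots)$, and $\omega^t$ denotes its first $t$ periods. The set of histories carries the product topology. The set of finite histories is $H$, and $|h|$ is the number of periods in $h\in H$.

**Definition 1** A *weighted checking rule* is a function $w:H\times\Delta\to[0,1]$. It is *pure* if its values lie in $\{0,1\}$, and *continuous* if $w(h,\cdot)$ is continuous for each $h$.

The weight of period $t$ is $w_t=w(\omega^{t-1},f_t)$, so it is fixed before $s_t$ is seen. The rules of Sandroni, Smorodinsky and Vohra are the pure rules that combine a condition on past outcomes with a condition $f_t\in D$. As in their paper, no measurability or computability is required of a rule. Let
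$$N_T(w)=\sum_{t=1}^T w_t,\qquad B_T(w)=\sum_{t=1}^T w_tx_t .$$

**Definition 2** A history *calibrates* $w$ if $N_T(w)$ is bounded or $B_T(w)/N_T(w)\to0$. It calibrates a collection of rules if it calibrates each of them.

If a history calibrates $w$, then
$$\sup_T\big(\|B_T(w)\|-\eta N_T(w)\big)<\infty\quad\text{for every }\eta>0. \tag{1}$$

A *process* is a function $p$ from finite sequences of outcomes to $\Delta$. Its value $p_t=p(s_1,\dots,s_{t-1})$ is the distribution of $s_t$, and it induces a probability measure $P_p$ on paths. A *pure forecasting scheme* $f$ is a function of the same kind whose values are announced as forecasts. It turns each path into a history.

**Definition 3** A pure scheme $f$ *merges* with a process $p$ if $\|f_t-p_t\|\to0$, $P_p$-almost surely.

This is the weak merging of Kalai and Lehrer (1994).

**Definition 4** A *test* is an analytic set $E$ of histories. Histories in $E$ are *rejected* and the others *pass*. The test *passes the truth at level* $\alpha$ if, for every process $p$, the scheme $f=p$ is rejected with $P_p$-probability at most $\alpha$.

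A nonempty set is analytic if it is a continuous image of $\mathbb N^{\mathbb N}$. Borel sets are analytic, analytic sets are closed under intersections and continuous preimages, and they are universally measurable (Kechris 1995). So the probability of rejection is well defined. Our main result is the following.

**Proposition 1** *For any test, the following are equivalent.*

(a) *Whenever a pure scheme $f$ merges with a process $p$, it passes with positive $P_p$-probability.*

(b) *Whenever a pure scheme $f$ merges with a process $p$, it passes with $P_p$-probability one.*

(c) *There is a countable collection $\mathcal W$ of weighted checking rules such that every history that calibrates $\mathcal W$ passes.*

**Proof.** See section 4.2.

Conditions (a) and (b) are statements about probabilities. Condition (c) is a statement about individual histories, however they were generated.

A tester can implement a weighted rule $w$ by drawing a pure rule at random. She draws independent uniform numbers $U_1,U_2,\dots$ from $[0,1]$ in advance, and selects period $t$ when $U_t<w_t$. By Lemma A0 below, on any fixed history this rule almost surely gives the same verdict as $w$. Hence, under (a), there is a random countable collection of pure rules that detects each rejected history with probability one. The next example shows that no fixed collection need do so.

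**Example 1** Let $S=\{a,b\}$. Reject a history if $f_t(a)\to1/2$ and, for infinitely many $t$, the $\lceil(\log t)^2\rceil$ outcomes ending with $s_t$ all equal $a$. This test satisfies (b). Yet for every countable collection of pure checking rules there is a rejected history, with all forecasts equal to $1/2$, that calibrates the collection.

The proof is in section 4.5. Pure rules do suffice if we disregard what happens on sets of periods of density zero. Say that $f$ *merges on average* with $p$ if $T^{-1}\sum_{t\le T}\|f_t-p_t\|\to0$, $P_p$-almost surely. This is the almost weak merging of Lehrer and Smorodinsky (1996).

**Proposition 2** *For any test, conditions* (a) *and* (b)*, with merging on average in place of merging, are each equivalent to the following: there is a countable collection $\mathcal C$ of pure checking rules such that every history with $B_T(C)/T\to0$ for all $C\in\mathcal C$ passes.*

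**Proof.** See section 4.2.

We now consider tests that need not forgive vanishing errors.

**Definition 5** A *correction rule* assigns a finitely supported lottery on $\Delta$ to each pair $(h,f)\in H\times\Delta$. Given a history $\omega$, let $\tilde f_t$ be drawn from the lottery assigned to $(\omega^{t-1},f_t)$, independently across periods. The *corrected history* is $(\tilde f_1,s_1,\tilde f_2,s_2,\dots)$. The *size* $d_t$ of the correction is the largest value of $\|q-f_t\|$ over the points $q$ in the support of the period-$t$ lottery.

The history $\omega$ is fixed in this definition. As in Sandroni, Smorodinsky and Vohra (2003), nature does not react to the draws.

**Proposition 3** *Suppose a test passes the truth at level $\alpha<1$, and let $0<\delta<1-\alpha$. There are a correction rule and a countable collection $\mathcal W$ of continuous weighted checking rules with the following properties.*

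(i) *For every history, the corrected history passes with probability at least $1-\alpha-\delta$. If $\alpha=0$, it passes with probability one.*

(ii) *On every history that calibrates $\mathcal W$, $d_t\to0$.*

(iii) *Let $\varepsilon=2^{-k}$ for an integer $k\ge1$. Suppose that outcomes come from a process $p$ and forecasts from a pure scheme with $\|f_t-p_t\|\le\varepsilon/4$ in all periods. Then the expected total number of periods with $d_t>4\varepsilon$ is at most*
$$k+\frac{32}{\varepsilon^2}\log\frac{3k(k+1)}{\delta}.$$

**Proof.** See sections 4.3 and 4.4.

The bound in (iii) covers the whole infinite horizon and does not depend on the test. Call a test *insensitive* if it gives the same verdict to any two histories that have the same outcomes and whose forecasts differ by a sequence tending to zero.

**Corollary 1** *In the setting of Proposition 3, there is a pure forecasting scheme for which $d_t\to0$ on every path. If the test is insensitive, this pure scheme passes on every path with no correction at all.*

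**Proof.** See section 4.4.

## 3 Discussion

We comment on what the results say about learning, about the testing of experts, and about the frequency theory of probability.

### 3.1 Calibration and Learning

Many arguments in economics assume that beliefs become correct. That assumption refers to a true process, which nobody observes. Proposition 1 says that it can be traded for an observable one. Take any Borel property of the record of beliefs and outcomes that holds almost surely whenever beliefs merge with the truth. The property then holds on every record that calibrates a suitable countable collection of weighted rules, even if no process generated the data.

The collection must depend on the property. Given any countable collection, some history with all forecasts equal to $1/2$ calibrates it, by Lemma A0. The test that rejects only this history satisfies (b), because $p_t(s_t)\to1$ along any path of positive probability. However, one collection serves any countable family of tests satisfying (b), since we may take the union of the collections they require.

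### 3.2 Testing Experts

Proposition 3 limits what a tester can gain by going beyond calibration. She may reject the forecasts of a suitably calibrated expert. But there are forecasts, produced without further information and asymptotically identical to his, that she accepts with nearly the probability guaranteed to the truth. This conclusion concerns tests that see only the announced forecasts. Tests that see the expert's entire theory can be more powerful, as Dekel and Feinberg (2006) show.

Oakes (1985) showed that no pure scheme is calibrated on every path. Corollary 1 shows that this phenomenon can occur, for a test that passes the truth, only if the verdict can be reversed by a vanishing change in the forecasts. Lehrer (2001) and Kakade and Foster (2008) found pure schemes for particular calibration tests. The corollary provides one for every insensitive test that passes the truth.

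### 3.3 Foundations of the Frequency Theory

Von Mises wished to base probability on the stability of frequencies under selection of subsequences. Ville objected that some laws of probability one do not follow from such stability. Proposition 1 determines which laws do follow, once selections may be weighted.

*An analytic set $A\subseteq\{a,b\}^\infty$ is null for every process whose conditional probabilities tend to $1/2$ almost surely if and only if there is a countable collection of weighted rules that the constant forecast $1/2$ fails to calibrate on every path in $A$.*

To see this, apply the proposition to the test that rejects when all forecasts equal $1/2$ and the path lies in $A$. If a merging scheme were rejected with probability one, the process would have $p_t(a)\to1/2$ almost surely and $P_p(A)=1$. So the first condition gives (a), and hence (c). The converse follows from (b).

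The laws of frequency are therefore exactly the laws that survive a vanishing bias in the coin. Example 1 shows that deterministic selections miss some of them.

## 4 Proofs

### 4.1 Preliminary results

The first lemma collects known facts. Part (i) is Dawid's (1982) theorem. Part (ii) is the defensive forecasting argument of Vovk, Takemura and Shafer (2005).

**Lemma A0**

(i) *Let outcomes come from a process $p$ and forecasts from a pure scheme. For any weighted rule $w$, almost surely either $N_T(w)$ is bounded or $\sum_{t\le T}w_t(I(s_t)-p_t)=o(N_T(w))$.*

(ii) *For any countable collection of continuous weighted rules, some pure scheme calibrates the collection on every path.*

(iii) *Fix a history and a weighted rule $w$. Let $C$ select period $t$ when $U_t<w_t$, where the $U_t$ are independent and uniform on $[0,1]$. Almost surely, the history calibrates $C$ if and only if it calibrates $w$.*

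**Proof:** Let $\Theta=\{\pm1/2,\pm1/3,\dots\}$ and $y_t\in[-1,1]$. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$,
$$\log\prod_{t\le T}(1+\theta w_ty_t)\ge\theta\sum_{t\le T}w_ty_t-\theta^2N_T(w).$$
So if these products are bounded for every $\theta\in\Theta$ and $N_T(w)\to\infty$, then $\sum_{t\le T} w_ty_t=o(N_T(w))$.

For (i), let $y_t$ be a coordinate of $I(s_t)-p_t$. The products are nonnegative martingales, hence almost surely bounded.

For (ii), let $y_t$ be a coordinate of $x_t$. List the products for all rules, coordinates and $\theta$ as $K_1,K_2,\dots$, and put $K=\sum_j2^{-j}K_j$. For fixed $h$,
$$K(h,f,i)-K(h)=\langle Z(f),I(i)-f\rangle,$$
where $Z$ is a uniformly convergent series of continuous functions. By Brouwer's theorem, some $f\in\Delta$ equals the Euclidean projection of $f+Z(f)$ on $\Delta$. For this $f$ the right side is nonpositive for all $i$. Announcing such an $f$ in every period keeps $K$, and hence every $K_j$, bounded.

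For (iii), if $N_T(w)$ is bounded, then $C$ almost surely selects finitely many periods. Otherwise, $\sum_t w_t/(1+N_t(w))^2\le1$ and Kolmogorov's strong law show that $N_T(C)-N_T(w)$ and $B_T(C)-B_T(w)$ are almost surely $o(N_T(w))$. ∎

**Lemma A1** *Let $f\in\Delta$, $\varepsilon>0$ and $y\in\mathbb R^n$. Suppose $\langle p,y\rangle\le c$ for every $p\in\Delta$ with $\|p-f\|\le\varepsilon$. Then there is $z\in\mathbb R^n$ such that*
$$y(i)\le c+\langle z,I(i)-f\rangle-\varepsilon\|z\|_1\quad\text{for all }i\in S.$$

**Proof:** Maximize $\langle p,y\rangle$ subject to $p\in\Delta$ and $f(i)-\varepsilon\le p(i)\le f(i)+\varepsilon$ for all $i$. Linear programming duality gives $\theta\in\mathbb R$ and vectors $u,v\ge0$ with $y(i)\le\theta+u(i)-v(i)$ for all $i$ and
$$\theta+\langle u-v,f\rangle+\varepsilon\|u+v\|_1\le c.$$
Take $z=u-v$. ∎

The next lemma is the heart of the paper. Fix nonempty sets $F_t\subseteq\Delta$ and consider only histories with $f_t\in F_t$ for all $t$.

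An *$\varepsilon$-supermartingale* is a nonnegative real function $K$ of finite histories such that
$$\sum_ip(i)K(h,f,i)\le K(h)\quad\text{whenever } f\in F_{|h|+1},\ p\in\Delta,\ \|p-f\|\le\varepsilon .$$

A *plan from* $h$ specifies, for each $t>|h|$, a triple $(f_t,p_t,q_t)\in F_t\times\Delta\times\Delta$ as a function of the outcomes observed after $h$ and before period $t$. We require that $q_t(i)>0$ only if $p_t(i)>0$. A continuation of $h$ under the plan is *possible* if $q_t(s_t)>0$ in each of its periods. Along a possible continuation let
$$\Lambda_T=\prod_{t=|h|+1}^T\frac{q_t(s_t)}{p_t(s_t)}.$$
In the applications $q$ will be the true process, and $p$ an intermediary that is close to both $q$ and $f$.

**Lemma A2** *Let $E$ be an analytic set of histories and let $\varepsilon_0,\varepsilon_1,\dots$ be nonnegative numbers. Let either $g\equiv1$ or $g(t)=t+1$. At least one of the following holds.*

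(I) *For arbitrarily large $m$ there is a plan from some finite history $h$ with the following property. Every possible infinite continuation yields a history in $E$, and has dates $|h|=t_m<t_{m+1}<\cdots$ such that*
$$\|p_t-f_t\|\le\varepsilon_k\quad\text{for }t_k<t\le t_{k+1}, \tag{2}$$
$$\log\Lambda_T\le\sum_{k\ge m}2^{-k}g(\min\{t_{k+1},T\})\quad\text{for all }T\ge|h|. \tag{3}$$

(II) *There are countably many functions $K$, each an $\varepsilon_k$-supermartingale for some $k$ and each with $K(\emptyset)=1$, such that for every $\omega\in E$ one of them satisfies*
$$\sup_TK(\omega^T)=\infty\quad\text{and}\quad\limsup_T\frac{\log K(\omega^T)}{g(T)}>0. \tag{4}$$
*If $g\equiv1$, they all satisfy $K(h)\le e^{|h|}$.*

**Proof:** If $E$ is empty, (II) is trivial. Otherwise write $E=\varphi(\mathbb N^{\mathbb N})$ with $\varphi$ continuous. We try to steer the history into $E$ in stages, committing at each stage to one more coordinate of a preimage under $\varphi$. If this can go on forever we obtain (I). If it cannot, we obtain (II) by betting on the completion of stages.

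*Step 1: The value of reaching a target.* Fix $\varepsilon\ge0$, a function $R>1$ of the date, and a set $A$ of finite histories. For $h\in A$ let $W_j(h)=R(|h|)$ for all $j\ge0$. For $h\notin A$ let $W_0(h)=0$ and
$$W_{j+1}(h)=\min\Big\{R(|h|),\ \sup_{f,p}\sum_ip(i)W_j(h,f,i)\Big\},$$
where the supremum is over $f\in F_{|h|+1}$ and $p\in\Delta$ with $\|p-f\|\le\varepsilon$. The functions $W_j$ increase to a limit $W$.

**Fact 1.** If $W(h)<R(|h|)$, then $h\notin A$ and $\sum_ip(i)W(h,f,i)\le W(h)$ for all such $f$ and $p$.

Indeed, $W_{j+1}(h)$ then equals the supremum for every $j$, and we may let $j\to\infty$.

**Fact 2.** If $W_j(h)>c>0$, there is a plan from $h$ under which every possible continuation reaches $A$ within $j$ periods, with $\|p_t-f_t\|\le\varepsilon$ and $\Lambda_T\le R(T)/c$ up to and including that date.

We use induction on $j$. At date $|h|$ we have $\Lambda_{|h|}=1<R(|h|)/c$, which settles the case $h\in A$. If $h\notin A$, then $j\ge1$ and there are admissible $f,p$ with
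$$d=\sum_ip(i)W_{j-1}(h,f,i)>c.$$
Put $c_i=cW_{j-1}(h,f,i)/d$ and $q(i)=p(i)c_i/c$, so that $q\in\Delta$. Use $(f,p,q)$ in the first period. If $q(i)>0$, then $0<c_i<W_{j-1}(h,f,i)$, and after outcome $i$ we follow the plan that the induction hypothesis gives for $c_i$. The likelihood ratio is at most $(c_i/c)R(T)/c_i=R(T)/c$.

*Step 2: Eliminating positions.* A *position* is a pair $(\sigma,h)$, where $\sigma$ is a finite sequence of natural numbers and $h$ is a finite history. It is *live* if $h$ is a prefix of $\varphi(\beta)$ for some $\beta\in\mathbb N^{\mathbb N}$ extending $\sigma$. We write $\sigma j$ for $\sigma$ followed by $j$, and $\beta|k$ for the first $k$ coordinates of $\beta$.

Let $R_k(t)=\exp(2^{-k}g(t))$. Take a set $G$ of positions and a position $(\sigma,h)$ in which $\sigma$ has length $k$. Let $W[G,\sigma,h]$ be the function $W$ of Step 1 for $\varepsilon=\varepsilon_k$, $R=R_k$ and the target
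$$A=\{h':h'\text{ properly extends }h,\text{ and }(\sigma j,h')\in G\text{ for some }j\}.$$

Let $G_0$ be the set of live positions. For ordinals $\xi$ define
$$G_{\xi+1}=\{(\sigma,h)\in G_\xi:\ W[G_\xi,\sigma,h](h)>1\},$$
and take intersections at limit ordinals. This decreasing sequence of sets is eventually constant. Call its final value $G$.

*Step 3: If $G$ is nonempty, (I) holds.* Let $(\sigma,h)\in G$, with $\sigma$ of length $k$. Then $W[G,\sigma,h](h)>1$. By Fact 2 with $c=1$, there is a plan under which every possible continuation arrives, after at least one period, at a position $(\sigma j,h')\in G$. On the way, $\|p_t-f_t\|\le\varepsilon_k$ and the likelihood ratio at date $T$ is at most $R_k(T)$. In particular, $G$ contains positions with $\sigma$ arbitrarily long.

Start from a position in $G$ with $\sigma$ of length $m$. Follow its plan until the next position in $G$ is reached, taking the least available $j$. Then follow the plan of that position, and so on. Let $t_k$ be the date at which the position with $k$ coordinates is reached. Then (2) holds, and multiplying the bounds for the successive stages gives (3).

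A possible infinite continuation produces a history $\omega$ and a sequence $\beta$ such that $(\beta|k,\omega^{t_k})$ is live for all $k\ge m$. Choose $\beta^k$ extending $\beta|k$ such that $\omega^{t_k}$ is a prefix of $\varphi(\beta^k)$. Then $\beta^k\to\beta$ and $\varphi(\beta^k)\to\omega$. By continuity, $\omega=\varphi(\beta)\in E$.

*Step 4: If $G$ is empty, (II) holds.* Every live position now has a *rank*, the ordinal $\xi$ for which it lies in $G_\xi\setminus G_{\xi+1}$.

For each $\sigma$, of length $k$, and each date $\tau\ge0$, we define a function $K=K^{\sigma,\tau}$. It equals $1$ up to date $\tau$, when its first *round* begins. Suppose a round begins at $h$. If $(\sigma,h)$ is not live, $K$ stays constant from then on. Otherwise let $\xi$ be the rank of $(\sigma,h)$ and let $W=W[G_\xi,\sigma,h]$, so that $W(h)\le1<R_k(|h|)$. Put
$$K(h')=K(h)W(h')$$
for the proper extensions $h'$ of $h$, up to and including the first one at which $W(h')=R_k(|h'|)$. There the round ends and a new one begins.

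By Fact 1 and $W(h)\le1$, $K$ is an $\varepsilon_k$-supermartingale. If $g\equiv1$, each round multiplies $K$ by at most $e$ and takes at least one period, so $K(h)\le e^{|h|}$. A round that ends at date $T$ multiplies $K$ by exactly $R_k(T)\ge\exp(2^{-k})$. Hence (4) holds along any history on which infinitely many rounds end.

Let $\omega=\varphi(\beta)$. All the positions $(\beta|k,\omega^t)$ are live. Suppose that each $K^{\beta|k,\tau}$ has a round along $\omega$ that never ends. Put $\tau_0=0$. Given $\tau_k$, let $u_k\ge\tau_k$ be the date at which the endless round of $K^{\beta|k,\tau_k}$ begins, let $\xi_k$ be the rank of $(\beta|k,\omega^{u_k})$, and put $\tau_{k+1}=u_k+1$.

That round never meets its target, and $u_{k+1}>u_k$. Therefore $(\beta|(k+1),\omega^{u_{k+1}})\notin G_{\xi_k}$, which means that $\xi_{k+1}<\xi_k$. We have produced an infinite decreasing sequence of ordinals, a contradiction. So some $K^{\beta|k,\tau}$ satisfies (4). ∎

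### 4.2 Proof of propositions 1 and 2

In both propositions (b) clearly implies (a). To see that the condition on checking rules implies (b), write
$$B_T(w)=\sum_{t\le T}w_t(I(s_t)-p_t)+\sum_{t\le T}w_t(p_t-f_t).$$
Use Lemma A0(i) for the first sum. Under merging, both sums are almost surely $o(N_T(w))$ when $N_T(w)\to\infty$. Under merging on average, both are almost surely $o(T)$. As there are countably many rules, (b) follows.

Now assume (a). Apply Lemma A2 with $F_t=\Delta$ and $\varepsilon_k=2^{-k}$. Take $g\equiv1$ for Proposition 1 and $g(t)=t+1$ for Proposition 2.

*Alternative (I) is impossible.* Suppose it holds, with a plan from $h$. Let $q$ be the process that produces the outcomes of $h$ with certainty and then uses the plan's $q_t$. Let $f$ be the pure scheme that announces the forecasts of $h$ and then the plan's $f_t$. Define both arbitrarily after outcomes that disagree with $h$. Under $P_q$ the continuation is almost surely possible, so $f$ is rejected with probability one. We show that $f$ nevertheless merges with $q$ in the relevant sense.

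For $t>|h|$ let $\rho_t=\sum_i\sqrt{p_t(i)q_t(i)}$. Then
$$0<\rho_t=1-\tfrac12\sum_i\Big(\sqrt{p_t(i)}-\sqrt{q_t(i)}\Big)^2\le1-\tfrac18\|p_t-q_t\|^2 .$$
Under $P_q$, the sequence $Y_T=\Lambda_T^{-1/2}\prod_{t=|h|+1}^T\rho_t^{-1}$ is a nonnegative martingale, so it is almost surely bounded. Taking logarithms gives
$$\sum_{t=|h|+1}^T\|p_t-q_t\|^2\le4\log\Lambda_T+8\log Y_T .$$

If $g\equiv1$, the right side is bounded above by (3), so $\|p_t-q_t\|\to0$. If $g(t)=t+1$, the bound in (3) is $o(T)$ by dominated convergence, so $\|p_t-q_t\|$ tends to zero on average. In both cases $\|p_t-f_t\|\to0$ by (2). Thus $f$ merges with $q$ in the first case and merges on average in the second. This contradicts (a).

*From alternative (II) to checking rules.* Let $K$ be one of the functions in (II). It is an $\varepsilon$-supermartingale for some $\varepsilon>0$. Every forecast is within $\varepsilon$ of a distribution of full support, so once $K$ is zero it remains zero. If $K(h)=0$, put $z(h,f)=0$. If $K(h)>0$, Lemma A1 gives $z=z(h,f)$ with
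$$\frac{K(h,f,i)}{K(h)}\le1+\langle z,I(i)-f\rangle-\varepsilon\|z\|_1\quad\text{for all }i.$$
Averaging over $i$ with weights $f(i)$ shows that $\varepsilon\|z\|_1\le1$. So the positive and negative parts of the coordinates of $\varepsilon z(h,f)$ form a set $\mathcal W_K$ of $2n$ weighted checking rules, counted with any repetitions. Along any history on which $K$ stays positive, with $z_t=z(\omega^{t-1},f_t)$,
$$\log K(\omega^T)\le\sum_{t\le T}\big(\langle z_t,x_t\rangle-\varepsilon\|z_t\|_1\big)\le\frac1\varepsilon\sum_{w\in\mathcal W_K}\big(\|B_T(w)\|-\varepsilon N_T(w)\big). \tag{5}$$

Let $\mathcal W$ be the union of the sets $\mathcal W_K$. If $\omega$ calibrates $\mathcal W$, then (1) and (5) show that every $K$ is bounded along $\omega$. By (4), $\omega\notin E$. This proves Proposition 1.

For Proposition 2, let $\mathcal C$ consist of the pure rules $\mathbf 1\{w>r\}$, for $w\in\mathcal W$ and rational $r\in[0,1)$. For every integer $J\ge1$,
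$$\Big|w-\frac1J\sum_{j=0}^{J-1}\mathbf 1\{w>j/J\}\Big|\le\frac1J .$$
So if $B_T(C)/T\to0$ for all $C\in\mathcal C$, then $B_T(w)/T\to0$ for all $w\in\mathcal W$. By (5), no $K$ satisfies the second part of (4), and again $\omega\notin E$. ∎

### 4.3 Description of the correction rule

Let $E$, $\alpha$ and $\delta$ be as in Proposition 3. Put $\kappa_t=\delta8^{-t}/3$ and $\eta_t=\delta2^{-t}/3$. Let $F_t$ be a finite set of forecasts of full support such that every point of $\Delta$ is within $\kappa_t$ of $F_t$ in the norm $\|\cdot\|_1$. Corrected forecasts will lie in these grids.

The next lemma is a form of Ville's theorem for analytic sets (Vovk and Shen 2010; Shafer and Vovk 2019). We derive it from Lemma A2, together with the growth bound that we need.

**Lemma A3** *On histories with forecasts in the grids, there is a $0$-supermartingale $M$ with $M(\emptyset)\le\alpha+\delta/3$ and $M(h)\le1+e^{|h|}$, such that $\liminf_TM(\omega^T)\ge1$ for every rejected $\omega$. If $\alpha=0$, then $M(\omega^T)\to\infty$ for every rejected $\omega$.*

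**Proof:** Choose $\gamma\in(0,1)$ with $\alpha/(1-\gamma)+\gamma\le\alpha+\delta/3$. Let $V(h)$ be the supremum of the probability of rejection when $h$ is continued by a process that takes values in the grids and is forecast truthfully. Then $V(\emptyset)\le\alpha$. Joining nearly optimal processes after the histories $(h,f,i)$ shows that $V$ is a $0$-supermartingale.

Let $E'$ be the set of rejected grid histories along which $V$ never exceeds $1-\gamma$. It is the intersection of $E$ with a closed set, so it is analytic. Apply Lemma A2 to $E'$ with $\varepsilon_k=0$ and $g\equiv1$.

Under (I) we would have $p_t=f_t$ and $\Lambda_T\le\exp(2^{1-m})$. Under the plan's $p$, the continuation up to any date $T$ would then be possible with probability at least $\exp(-2^{1-m})$. Letting $T\to\infty$ gives $V(h)\ge\exp(-2^{1-m})$, which exceeds $1-\gamma$ for large $m$. But $h$ is a prefix of a history in $E'$, a contradiction.

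So (II) holds. A convex combination of its functions with positive coefficients is a $0$-supermartingale $K$, with $K(\emptyset)=1$ and $K(h)\le e^{|h|}$, that is unbounded along every history in $E'$.

For a $0$-supermartingale $Y$, let $[Y]$ equal $Y$ before the first date at which $Y\ge1$, and equal $1$ from that date on. Then $[Y]$ is a $0$-supermartingale, and $[Y](h)$ is at most the maximum of $Y$ over the prefixes of $h$. Put
$$M=\Big[\frac V{1-\gamma}\Big]+\gamma\sum_{j\ge1}[2^{-j}K].$$
The two upper bounds follow. On rejected histories outside $E'$, the first term is eventually $1$. On $E'$, the second term tends to infinity. If $\alpha=0$, then $V\equiv0$ because the grid forecasts have full support, so every rejected grid history is in $E'$. ∎

The correction rule will keep the expected value of $M$ small. It mixes lotteries of increasing precision, called *levels*. Level $0$ is safe but may be far from the forecast. Level $k\ge1$ stays within $4\varepsilon_k$ of the forecast, where $\varepsilon_k=2^{-k}$. It covers the risk it takes out of a reserve $b_k$, whose initial value is
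$$b_k^0=\frac{\delta}{3k(k+1)}.$$

Suppose that $h=\omega^{t-1}$ has been observed, that the earlier lotteries have been defined, and that the current reserves are positive. Let $\tilde h$ be the random corrected version of $h$, and let $\mu_{t-1}=\mathbb E\,M(\tilde h)$. For $q\in F_t$ define $\ell_q\in\mathbb R^n$ by
$$\ell_q(i)=\mathbb E\,M(\tilde h,q,i)-\mu_{t-1}.$$
For a lottery $\lambda$ on $F_t$, let $\ell_\lambda=\sum_q\lambda(q)\ell_q$. These vectors depend only on $h$. We have $\langle q,\ell_q\rangle\le0$ and $\|\ell_q\|\le1+e^t\le4^t$. Hence $\langle p,\ell_q\rangle\le\eta_t$ whenever $\|p-q\|_1\le\kappa_t$.

We now localize the minimax argument of Sandroni, Smorodinsky and Vohra (2003). Let $P\subseteq\Delta$ be nonempty, compact and convex. Against each $p\in P$, some grid point within $\kappa_t$ of $P$ holds $\langle p,\ell_q\rangle$ to at most $\eta_t$. By the minimax theorem, there is a lottery $\lambda$ on the grid points within $\kappa_t$ of $P$ such that
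$$\langle p,\ell_\lambda\rangle\le\eta_t\quad\text{for all }p\in P. \tag{6}$$

Given the forecast $f=f_t$, proceed as follows.

**1. Level 0.** Take $P=\Delta$ in (6). This gives a lottery $\lambda_0$ with $\ell_{\lambda_0}(i)\le\eta_t$ for all $i$.

**2. Levels $k=1,\dots,t$.** Fix finitely many points $f^j\in\Delta$ and a continuous partition of unity $(\psi_j)$ on $\Delta$ such that $\psi_j(f)>0$ only if $\|f-f^j\|\le\varepsilon_k$. Apply (6) and Lemma A1 to $P=\{p\in\Delta:\|p-f^j\|\le2\varepsilon_k\}$. We obtain a lottery $\lambda^j$ and a vector $z^j$, neither depending on $f$, with
$$\ell_{\lambda^j}(i)\le\eta_t+\langle z^j,I(i)-f^j\rangle-2\varepsilon_k\|z^j\|_1 .$$
Put $\lambda_k=\sum_j\psi_j(f)\lambda^j$ and $z_k=\sum_j\psi_j(f)z^j$. When $\psi_j(f)>0$ we have $\langle z^j,f-f^j\rangle\le\varepsilon_k\|z^j\|_1$. Averaging and using the convexity of the norm,
$$\ell_{\lambda_k}(i)\le\eta_t+\langle z_k,I(i)-f\rangle-\varepsilon_k\|z_k\|_1\quad\text{for all }i. \tag{7}$$
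The support of $\lambda_k$ lies within $3\varepsilon_k+\kappa_t\le4\varepsilon_k$ of $f$.

**3. The mixture.** Starting from the most precise level, each level takes as much probability as its reserve allows. Put $r_{t+1}=1$ and, for $k=t,t-1,\dots,1$,
$$\pi_k=\min\Big\{r_{k+1},\frac{\varepsilon_kb_k}{8\|z_k\|_1}\Big\},\qquad r_k=r_{k+1}-\pi_k,$$
where the fraction is $+\infty$ if $z_k=0$. Let $\pi_0=r_1$. The lottery of period $t$ is $\sum_{k=0}^t\pi_k\lambda_k$.

**4. The checking rules.** Put $v_{k,t}=8\pi_kz_k/(\varepsilon_kb_k)$ for $1\le k\le t$, and $v_{k,t}=0$ for $k>t$. Then $\|v_{k,t}\|_1\le1$, with equality if $k\le t$ and $r_k>0$. The vector $v_{k,t}$ is a function of $(h,f)$ that is continuous in $f$. Let $\mathcal W_k$ consist of the positive and negative parts of its coordinates, and let $\mathcal W=\bigcup_k\mathcal W_k$.

**5. The reserves.** After $s_t$ is observed, replace $b_k$, for $1\le k\le t$, by
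$$b_k-\pi_k\big(\langle z_k,x_t\rangle-\varepsilon_k\|z_k\|_1\big)=b_k(1+y_{k,t}), \tag{8}$$
where
$$y_{k,t}=\frac{\varepsilon_k}8\big(\varepsilon_k\|v_{k,t}\|_1-\langle v_{k,t},x_t\rangle\big).$$
Since $\|x_t\|\le1$, we have $|y_{k,t}|\le\varepsilon_k\|v_{k,t}\|_1/4\le1/8$. So the reserves stay positive and the construction can continue.

### 4.4 Proof of proposition 3 and corollary 1

Fix a history. The draw in period $t$ is independent of the earlier draws, so
$$\mu_t-\mu_{t-1}=\sum_{k=0}^t\pi_k\ell_{\lambda_k}(s_t).$$
By (7), (8) and the bound for level $0$, the quantity $\mu_t+\sum_kb_k$ increases by at most $\eta_t$ in period $t$. It starts at no more than $\alpha+2\delta/3$, and $\sum_t\eta_t=\delta/3$. Therefore, at all dates,
$$\mu_t+\sum_kb_k\le\alpha+\delta<1. \tag{9}$$

By Fatou's lemma, the limit inferior of $M$ along the corrected history has expectation at most $\alpha+\delta$. By Lemma A3, it is at least $1$ when the corrected history is rejected, and it is infinite if in addition $\alpha=0$. This proves (i).

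Now fix $k$. Write $\varepsilon=\varepsilon_k$, $v_t=v_{k,t}$ and $y_t=y_{k,t}$. Since $y_t^2\le\varepsilon^2\|v_t\|_1/16$,
$$\log(1+y_t)\ge y_t-y_t^2\ge\frac\varepsilon8\Big(\frac\varepsilon2\|v_t\|_1-\langle v_t,x_t\rangle\Big).$$
By (9), the reserve $b_k$ never exceeds $1$. Summing over periods, we get for every $T$
$$\frac\varepsilon2\sum_{t\le T}\|v_t\|_1\le\sum_{t\le T}\langle v_t,x_t\rangle+\frac8\varepsilon\log\frac1{b_k^0}. \tag{10}$$

If $t\ge k$ and $\|v_t\|_1<1$, then $r_k=0$. Only levels $k$ and above are then used, and $d_t\le4\varepsilon$. Hence
$$\#\{t:d_t>4\varepsilon\}\le k+\sum_t\|v_t\|_1. \tag{11}$$

Suppose the history calibrates $\mathcal W$. Applying (1) with $\eta=\varepsilon/4$ to the rules in $\mathcal W_k$ shows that
$$\sum_{t\le T}\langle v_t,x_t\rangle-\frac\varepsilon4\sum_{t\le T}\|v_t\|_1$$
is bounded above. By (10), $\sum_t\|v_t\|_1<\infty$. By (11), $d_t\le4\varepsilon_k$ for all large $t$. As $k$ is arbitrary, (ii) follows.

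In the setting of (iii), $v_t$ is determined by the outcomes before period $t$. So
$$\mathbb E\langle v_t,x_t\rangle=\mathbb E\langle v_t,p_t-f_t\rangle\le\frac\varepsilon4\,\mathbb E\|v_t\|_1.$$
Taking expectations in (10) and letting $T\to\infty$ gives $\mathbb E\sum_t\|v_t\|_1\le32\varepsilon^{-2}\log(1/b_k^0)$. With (11), this proves (iii).

For the corollary, Lemma A0(ii) gives a pure scheme that calibrates $\mathcal W$ on every path. By (ii), $d_t\to0$ on every path. By (i), at least one corrected version of each resulting history passes. If the test is insensitive, the uncorrected history passes too. ∎

### 4.5 Proof of example 1

Under any process, consider the event that in each of the $\lceil(\log t)^2\rceil$ periods ending at $t$, the outcome is $a$ and its conditional probability is at most $3/4$. This event has probability at most $(3/4)^{(\log t)^2}$, which is summable. So almost surely only finitely many of these events occur. On a rejected history with $\|f_t-p_t\|\to0$, infinitely many occur. Hence the test satisfies (b).

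Now let $C_1,C_2,\dots$ be pure rules, and let every forecast be $1/2$. We construct a process that declares certain periods *free*, on the basis of past outcomes. In a free period the outcome is $a$. In any other period it is decided by a fair coin. The aim is to produce long runs of free periods that form a negligible share of the periods selected by each rule.

The process runs in phases $m=1,2,\dots$. Suppose phase $m$ begins after period $t_0$. Choose a positive integer $L$ so large that, with $J=4Lm^2$,
$$L\ge\big(\log(t_0+6LmJ^m)\big)^2. \tag{12}$$
This is possible because the argument of the logarithm is a polynomial in $L$.

For $j\le m$, the *count* of $C_j$ is the number of periods it has selected so far in the phase. There are $m$ counts, so one of the $m+1$ intervals $[J^k,J^{k+1})$, $k=0,\dots,m$, contains none of them. The least such $k$ at the start of a period is the *scale* of that period. A period of scale $k$ is free if no rule among $C_1,\dots,C_m$ with count below $J^k$ selects it. The phase ends once it has had $L$ consecutive free periods.

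*The phase is short.* A period of scale $k$ that is not free raises a count that is below $J^k$. There are at most $mJ^k$ such periods. A free period of scale $k$ changes only counts that are at least $J^{k+1}$, so the next period has scale $k$ as well. Each maximal stretch of free periods therefore has a single scale and length at most $L$. It either ends the phase or is followed by a period of the same scale that is not free.

So there are at most $L(mJ^k+1)\le2LmJ^k$ free periods of scale $k$. The phase lasts at most $\sum_{k=0}^m3LmJ^k\le6LmJ^m$ periods. By (12), it ends at a date $t$ with a run of at least $\lceil(\log t)^2\rceil$ outcomes $a$. Thus every history generated by the process is rejected.

*Free periods are negligible for each rule.* A rule $C_j$ with $j\le m$ can select a free period of scale $k$ only when its count is at least $J^{k+1}$. So whenever its count is $N$, the number of free periods it has selected in phase $m$ is at most
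$$\sum_{k:\,J^{k+1}\le N}2LmJ^k\le\frac{4LmN}J=\frac Nm .$$
For any $m_0\ge j$, the number of free periods that $C_j$ selects up to date $T$ is therefore at most the total length of the first $m_0$ phases plus $N_T(C_j)/m_0$. If $N_T(C_j)\to\infty$, this number is $o(N_T(C_j))$.

In the periods that are not free, the forecast is correct. Apply Lemma A0(i) to the rule that selects those among them that $C_j$ selects. Their contribution to $B_T(C_j)$ is almost surely $o(N_T(C_j))$ when $N_T(C_j)\to\infty$. Hence almost every history generated by the process calibrates all the $C_j$ and is rejected. ∎

## References

Dawid, A. P. (1982). The well-calibrated Bayesian. *Journal of the American Statistical Association* 77.

Dawid, A. P. (1985). Calibration-based empirical probability. *Annals of Statistics* 13.

de Cooman, G. and J. De Bock (2022). Randomness is inherently imprecise. *International Journal of Approximate Reasoning* 141.

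Dekel, E. and Y. Feinberg (2006). Non-Bayesian testing of a stochastic prediction. *Review of Economic Studies* 73.

Derr, R. and R. C. Williamson (2024). Evaluation metrics as averaged outcomes of fair gambles. arXiv:2401.14483.

Foster, D. P. and S. Hart (2023). "Calibeating": Beating forecasters at their own game. *Theoretical Economics* 18.

Foster, D. P. and R. V. Vohra (1998). Asymptotic calibration. *Biometrika* 85.

Frongillo, R. (2025). Minimax duality in game-theoretic probability. arXiv:2512.21026.

Greenberg, N., J. S. Miller, A. Shen and L. B. Westrick (2018). Dimension 1 sequences are close to randoms. *Theoretical Computer Science* 705.

Hu, L., K. Tian and C. Yang (2026). Optimal recalibration of an online predictor. arXiv:2607.19689.

Kakade, S. M. and D. P. Foster (2008). Deterministic calibration and Nash equilibrium. *Journal of Computer and System Sciences* 74.

Kalai, E. and E. Lehrer (1994). Weak and strong merging of opinions. *Journal of Mathematical Economics* 23.

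Kalai, E., E. Lehrer and R. Smorodinsky (1999). Calibrated forecasting and merging. *Games and Economic Behavior* 29.

Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer.

Lehrer, E. (2001). Any inspection is manipulable. *Econometrica* 69.

Lehrer, E. and R. Smorodinsky (1996). Compatible measures and merging. *Mathematics of Operations Research* 21.

Maitra, A. P. and W. D. Sudderth (1996). *Discrete Gambling and Stochastic Games*. Springer.

Merkle, W. (2008). The complexity of stochastic sequences. *Journal of Computer and System Sciences* 74.

Oakes, D. (1985). Self-calibrating priors do not exist. *Journal of the American Statistical Association* 80.

Olszewski, W. and A. Sandroni (2008). Manipulability of future-independent tests. *Econometrica* 76.

Persiau, F., J. De Bock and G. de Cooman (2021). The smallest probability interval a sequence is random for: A study for six types of randomness. arXiv:2107.07808.

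Ruf, J., M. Larsson, W. M. Koolen and A. Ramdas (2023). A composite generalization of Ville's martingale theorem using e-processes. *Electronic Journal of Probability* 28.

Sandroni, A. (2003). The reproducible properties of correct forecasts. *International Journal of Game Theory* 32.

Sandroni, A., R. Smorodinsky and R. V. Vohra (2003). Calibration with many checking rules. *Mathematics of Operations Research* 28.

Shafer, G. and V. Vovk (2019). *Game-Theoretic Foundations for Probability and Finance*. Wiley.

Shmaya, E. (2008). Many inspections are manipulable. *Theoretical Economics* 3.

van Lambalgen, M. (1987). *Random Sequences*. Ph.D. thesis, University of Amsterdam.

Ville, J. (1939). *Étude critique de la notion de collectif*. Gauthier-Villars.

Vovk, V. and G. Shafer (2005). Good randomized sequential probability forecasting is always possible. *Journal of the Royal Statistical Society B* 67.

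Vovk, V. and A. Shen (2010). Prequential randomness and probability. *Theoretical Computer Science* 411.

Vovk, V., A. Takemura and G. Shafer (2005). Defensive forecasting. arXiv:cs/0505083.
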